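\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\Mix}{\mathcal{M}}
\newcommand{\opt}{\mathrm{opt}}

\title{Near-optimal Planning with Doors and Switches:\\
A Tight Trade-off Between Time and Plan Quality under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An admissible abstraction guarantees the quality of a plan, but not the time needed to find it.
We determine the worst-case exponent of that time for the door puzzle of Vega-Brown and Roy, in which a robot on an undirected roadmap opens $N$ doors by visiting their switches.
For each fixed $0<\gamma<1$, a simple abstraction finds a plan within a factor $N^\gamma$ of optimal in time $\exp(O(N^{1-\gamma}\log N))$, up to a polynomial in the input size.
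Our main result is that, assuming the exponential time hypothesis (ETH), no algorithm lowers the exponent $1-\gamma$ by any constant, even on planar roadmaps.
Under the nondeterministic form of the hypothesis, the same bound applies to the size of any checkable certificate of near-optimality.
The proof is a reduction from 3-SAT to minimum-weight satisfiability of monotone circuits whose size is nearly linear in both the formula and the approximation gap.
It gives the same tight trade-off for that problem, and for delete-free planning with zero-one costs.
\end{abstract}

\section{Introduction}

A robot must cross a building with $N$ closed doors, each operated by a switch somewhere else in the building.
Which switches are worth visiting depends on travel distances, and those distances depend on which switches have been visited.
Vega-Brown and Roy~\cite{VR18} use this door puzzle as a basic example of coupled task and motion planning.
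Finding some plan is easy: press reachable switches until the goal is reachable.
All of the difficulty lies in finding a good one.

Their approach combines two devices.
An admissible angelic abstraction~\cite{MRW08} bounds the cost of many plans at once, and a weight $w$, as in weighted A*~\cite{Pohl70}, lets the search stop at a plan of cost at most $w$ times the optimum.
With these they find 2-optimal plans for up to 32 doors.
Their theorems cover termination and plan quality, and leave open how much computation the two devices can save.
Could a better abstraction make 2-optimal planning tractable?
If not, how quickly does the problem become easier as $w$ grows?

We answer both questions in the worst case.
Assuming the exponential time hypothesis, for every fixed $0<\gamma<1$ and $w=N^\gamma$, the best running time is
\[
  \exp\!\big((N/w)^{1\pm o(1)}\big),
\]
up to a polynomial in the input size.
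Accepting a plan that is $w$ times too long is worth about as much as dividing the number of doors by $w$, and no more.

The upper bound comes from a short abstraction built on checkpoints.
The lower bound is the main contribution.
It requires turning a formula with $n$ clauses into a puzzle with approximation gap $w$ and only about $nw$ doors, for every polynomial relation between $n$ and $w$.
A reduction producing $n^2w$ or $nw^2$ doors would give the wrong exponent.
We obtain the reduction through monotone circuits, for which the published NP-hardness results we know of give only subpolynomial gaps.
The reduction is deterministic and does not invoke the PCP theorem.

\section{Problem Formulation}

A \emph{door puzzle} consists of an undirected graph with positive rational edge lengths, called the roadmap, distinct start and goal vertices, and $N$ doors.
Each door blocks some edges and has its own switch at some vertex.
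All doors are initially closed.
A primitive operator either crosses an edge that no closed door blocks, at a cost equal to its length, or presses a switch at the current vertex, at no cost.
Closing a door never helps, so we let opened doors stay open.

We consider only solvable puzzles, and write $c^*$ for the least cost of a plan from the start to the goal.
A plan is \emph{$w$-optimal} if it costs at most $wc^*$.
We write $d_S(x,y)$ for the distance from $x$ to $y$ when the set of open doors is $S$.
Following~\cite{MRW08,VR18}, an \emph{abstract plan} is a set of primitive plans.
Bounds $l\le u$ for it are \emph{admissible} if the cost of its cheapest member lies in $[l,u]$.

We use the exponential time hypothesis (ETH) in the following form, which follows from the usual one by the sparsification lemma~\cite{IPZ01}: 3-SAT on formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.
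By \emph{nondeterministic ETH} we mean that unsatisfiability of such formulas cannot be recognized in nondeterministic time $2^{o(n)}$ (compare~\cite{CGI16}).

A \emph{monotone circuit} has AND and OR gates, and its \emph{size} is its total number of nodes and wires.
The \emph{weight} of an input is its number of ones.
The minimum monotone satisfying assignment problem (MMSA) asks for $\opt$, the least weight of an accepted input.
Logarithms are binary.

\section{A Checkpoint Abstraction}

Fix a radius $\rho>0$, and call the start, the goal and the switch locations \emph{sites}.
For sites $x$ and $y$, the operator $\mathbf a_{xy}$ contains every primitive plan from $x$ to $y$ that presses a switch only when that switch is within distance $\rho$ of $x$ through the doors then open.
A sequence of checkpoints $x_0,\dots,x_k$ from the start to the goal defines the abstract plan $\mathbf a_{x_0x_1}\circ\dots\circ\mathbf a_{x_{k-1}x_k}$.

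Let $\mathrm{cl}(x,S)$ be obtained from $S$ by repeatedly adding any door whose switch is within distance $\rho$ of $x$ under the current set.
Put $S_{-1}=\varnothing$ and $S_j=\mathrm{cl}(x_j,S_{j-1})$.
We assign the abstract plan the bounds
\begin{equation}\label{eq:bounds}
  l=\sum_{j<k}d_{S_j}(x_j,x_{j+1}),\qquad u=l+2\rho N.
\end{equation}
A larger radius loosens the bounds, but reduces the number of checkpoints needed to describe an optimal plan.

\begin{theorem}\label{thm:upper}
The bounds~\eqref{eq:bounds} are admissible.
For $2\le w\le N$, a search over checkpoint sequences finds a $w$-optimal plan in time $\exp(O((N/w)\log N))$ times a polynomial in the input size.
\end{theorem}
\begin{proof}See appendix~\ref{app:upper}.\end{proof}

\section{Hard Instances}\label{sec:hard}

Doors in series compute AND, and doors in parallel compute OR.
It is therefore enough to construct hard monotone circuits.

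\begin{theorem}\label{thm:reduction}
There is an absolute constant $c$ with the following property.
Fix integers $a,K\ge1$, and write $g=\lceil n^{1/a}\rceil$.
For all sufficiently large $n$, a deterministic polynomial-time algorithm maps a 3-CNF formula with $n$ clauses to a monotone circuit of size at most $ng^{K+c}$ such that
\begin{enumerate}
\item if the formula is satisfiable, then $\opt\le ng^{c}$;
\item if it is unsatisfiable, then $ng^{K-1}\le\opt<\infty$.
\end{enumerate}
\end{theorem}

Here $g^K$ is roughly the gap, and $g^c$ is an overhead that becomes negligible as $a$ grows.
This section gives the construction, and appendix~\ref{app} proves the propositions it uses.
Throughout, $n$ is large in terms of $a$ and $K$.
The exponent in $g^{O(1)}$ is always absolute.
Other implicit constants, and the rates in $o(1)$ terms, depend only on $a$ and $K$.

The input to the circuit is a collection of lists.
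Each list proposes values for a hash of a small part of an encoded assignment.
A satisfying assignment needs one entry per list, and we must rule out cheating with nearly $g^K$ entries per list.
The size budget forbids gates indexed by two independent hash values, or by two arbitrary locations in the encoding.
The circuit therefore works inside one hash value at a time, and passes between hashes by replacing one symbol at a time.

\subsection{Hashing}

We use the condenser of Guruswami, Umans and Vadhan~\cite{GUV09}, in a form that applies to many strings at once.

\begin{proposition}\label{prop:hash}
Let $Q$ and $h\ge2$ be powers of two, and let $D\ge1$.
There are $\F_2$-linear maps $\Gamma_{y,i}:\F_2^D\to\F_Q$, for $y\in\F_Q$ and $i\ge0$, computable in time polynomial in $D,Q,h,i$, with the following property.
Write $\Gamma_y^k=(\Gamma_{y,0},\dots,\Gamma_{y,k-1})$, and apply it to tuples componentwise.
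For all $M,k\ge1$ and all $S\subseteq(\F_2^D)^M$ with $|S|\le h^k$,
\[
  \E_y\,|\Gamma_y^k(S)|\ \ge\ (1-Dhk/Q)\,|S|.
\]
\end{proposition}

Call an element of $S$ \emph{isolated} by a map if no other element of $S$ has the same image.
The expected number of elements not isolated by $\Gamma_y^k$ is then at most $2(Dhk/Q)|S|$.

\subsection{Encoding the Formula}

Put
\[
  m=5a(K+1)(7K+10),\qquad b=3\lceil n^{1/m}\rceil,
\]
and let $q$ be the least power of two with $q\ge b\log^3n$.
All lines and planes in $\F_q^m$ are axis-parallel, and a \emph{face} is a point, line or plane.
A \emph{table} assigns a symbol from an alphabet $\Sigma$ to each point of $\F_q^m$.
A \emph{word} on a face assigns a symbol to each point of that face.
For a set $S$ of words, $S|_C$ is the set of their restrictions to $C$.

\begin{proposition}\label{prop:code}
In polynomial time one can compute an alphabet $\Sigma$ of bit strings of length $\mathrm{polylog}(n)$, and a notion of \emph{valid} word for each plane, such that the following hold.
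\begin{enumerate}
\item[(a)] Let $D$ be the number of bits in a word on a plane.
Validity is a conjunction of $O(D)$ explicit tests, each depending on at most $4\log q$ $\F_2$-linear forms.
\item[(b)] If the formula is satisfiable, some table is valid on every plane.
\item[(c)] If $S$ is a set of at most $g^{K+5}$ valid words on a plane $A$, then $\E_{p\in A}\big|S|_p\big|\ge(1-o(1))|S|$.
\item[(d)] There is a constant $\delta>0$, depending only on $m$, with this property.
Suppose $f$ is a table and valid words $u_A$ are given on some of the planes.
Suppose that, for a uniform plane $A$ and uniform $p\in A$, with probability at least $1-\delta$ the word $u_A$ is given and $u_A(p)=f(p)$.
Then the formula is satisfiable.
\end{enumerate}
\end{proposition}

Ordinary low-degree encodings lack property (c).
It says that a single random symbol distinguishes most members of any polynomially large collection of the stated size.

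\subsection{Filters}

From now on $D=q^2\,\mathrm{polylog}(n)\le b^3$ is the length of a word on a plane.
Let $b_1$ be the least power of two with $b_1\ge b^4$, and put
\[
  h=b_1^K,\qquad Q=b_1^{K+1},\qquad G=g^3.
\]
Let $t,t',e,\nu$ be the least positive integers with
\begin{equation}\label{eq:lengths}
  h^t\ge2g^K,\qquad h^{t'}\ge2G+1,\qquad h^e\ge2Gb_1^t,\qquad 2^\nu>(4GD)^2,
\end{equation}
and put $\kappa=(e+t')\log Q+\nu$.
The integers $t,t',e$ are bounded independently of $n$.
The choice of $m$, together with $b_1^{t-1}\le2g$ and $Q\le h^2$, gives
\begin{equation}\label{eq:sizes}
  Q^{7K+10}\le g,\qquad Q^t\le4Qg^{K+1},\qquad 2^\kappa=g^{O(1)}.
\end{equation}
Let $\Gamma$ be given by proposition~\ref{prop:hash} for these $Q,h,D$, with shorter strings padded by zeros.
Its loss $Dhk/Q$ is $o(1)$ for bounded $k$.

We use two kinds of short hash.
The \emph{probes} of a plane are the maps
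\[
  \varphi_{j,y}(u)=\Gamma_y^{t'}(u_{\le j}),\qquad 1\le j\le D,\ y\in\F_Q,
\]
where $u_{\le j}$ is the word $u$ with all bits after the $j$th set to zero.
The \emph{fingerprint} $\chi_{C,\zeta}$ of a face $C$, for $\zeta\in\F_{2^\nu}$, treats the bits of a word on $C$ as the coefficients of a polynomial and evaluates it at $\zeta$.
Two distinct words on $C$ have equal fingerprints for fewer than $D$ values of $\zeta$.

\begin{proposition}\label{prop:filter}
Let $\Lambda$ be a sequence of linear maps $\F_2^D\to\F_2^\kappa$ that includes the probes.
One can construct in polynomial time a monotone circuit of size $|\Lambda|g^{O(1)}$, called a \emph{filter}, whose inputs are the indicator vectors of sets $X_\lambda\subseteq\F_2^\kappa$ for $\lambda\in\Lambda$.
Call $u$ a solution if $\lambda(u)\in X_\lambda$ for all $\lambda$.
\begin{enumerate}
\item[(a)] If a solution exists, the filter accepts.
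\item[(b)] Suppose $|X_\varphi|\le G$ for every probe $\varphi$.
Then the filter accepts only if a solution exists, and at most $2G$ strings $u$ satisfy $\varphi(u)\in X_\varphi$ for all probes $\varphi$.
\end{enumerate}
\end{proposition}

\subsection{Anchors and Views}

A filter is exact only on short lists.
To handle long ones, we divide them according to the value of a long hash, called an \emph{anchor}, and give each value its own filter.
Every map below is $\F_2$-linear and reads only one face.
We regard each as a map from tables to bit strings, and we identify equal maps.

An anchor takes values in $\F_Q^t$, and $\alpha[k]$ denotes the first $k$ symbols of $\alpha$.
The basic anchors of a plane $A$ are
\[
  \An_0(A)=\{\beta_{C,y}: C\subset A\text{ a point or line},\ y\in\F_Q\},\qquad
  \beta_{C,y}(u)=\Gamma_y^t(u|_C).
\]
Define the \emph{mixtures} $\Mix_i(A)$ and the anchors $\An_{i+1}(A)$ recursively by
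\begin{align*}
  \Mix_i(A)&=\An_i(A)\cup\big\{\big(\alpha[t-j],\,\beta[\min(t,j+e)]\big):
     \alpha\in\An_i(A),\ \beta\in\An_0(A),\ 0\le j\le t\big\},\\
  \An_{i+1}(A)&=\An_i(A)\cup\big\{\Gamma_y^t\circ(\mu,\varphi):
     \mu\in\Mix_i(A),\ \varphi\text{ a probe of }A,\ y\in\F_Q\big\}.
\end{align*}
Mixtures interpolate between two anchors using at most $t+e$ symbols.
The second rule compresses a mixture and a probe back to $t$ symbols.
If the probes reveal that one level divides a list too coarsely, the next level can divide it more finely at no increase in length.

A plane has at most $Q^2$ basic anchors and at most $Q^2$ probes.
Hence $|\Mix_i(A)|\le Q^3|\An_i(A)|$ and $|\An_{i+1}(A)|\le Q^7|\An_i(A)|$, so that
\begin{equation}\label{eq:count}
  |\An_K(A)|\le Q^{7K+2},\qquad |\Mix_K(A)|\le Q^{7K+5}\le g.
\end{equation}

A \emph{view} of $A$ is a map $(\mu,\psi)$, where $\mu\in\Mix_K(A)$ and $\psi$ is a probe of $A$, a fingerprint of a face $C\subseteq A$, or the empty map.
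Each plane has $g^{O(1)}$ views, and each view takes at most $g^{K+O(1)}$ values.
Planes that share a point or line $C$ share the views $(\beta_{C,y},\chi_{C,\zeta})$.

For views $T,T'$ of $A$, we say $T'$ is \emph{near} $T$ if the rank of $T'$ on $\ker T$ is at most $\kappa$.
In that case there are linear maps $\lambda$, with values in $\F_2^\kappa$, and $\Theta$ such that
\begin{equation}\label{eq:near}
  T'(u)=\Theta(T(u),\lambda(u))\quad\text{for all words $u$ on $A$.}
\end{equation}
A view near $\mu$ is also near $(\mu,\psi)$.

\subsection{The Circuit}

There is one input for each view $T$ and each value in the image of $T$.
An assignment to the inputs thus specifies lists $L_0(T)$.
The circuit prunes the lists for $K\lceil\log^3n\rceil$ rounds.
An entry $z\in L_\tau(T)$ remains in $L_{\tau+1}(T)$ if both of the following hold for every plane $A$ that has $T$ as a view.
\begin{enumerate}
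\item[(P)] For every view $T'$ of $A$ of the form $\Theta\circ T$, we have $\Theta(z)\in L_\tau(T')$.
\item[(F)] For every representation $T=(\mu,\psi)$ as a view of $A$, with $z=(z_1,z_2)$ accordingly, the filter for these conditions on a word $u$ accepts:
\begin{itemize}
\item $(z_1,\varphi(u))\in L_\tau(\mu,\varphi)$ for every probe $\varphi$ of $A$;
\item $u$ is valid and $T(u)=z$;
\item $T'(u)\in L_\tau(T')$ for every view $T'$ of $A$ near $T$.
\end{itemize}
\end{enumerate}
These conditions have the form required by proposition~\ref{prop:filter}.
The first defines the sets $X_\varphi$.
The second uses constant sets, one for each validity test and each bit of $T$.
The third uses $X_\lambda=\{v:\Theta(z,v)\in L_\tau(T')\}$, with $\lambda$ and $\Theta$ from~\eqref{eq:near}.
Every input to a filter is thus a constant or a wire from the previous round.
The circuit accepts if all final lists are nonempty.

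To analyze a cheap accepted input, we extract from it collections of actual words that nearly agree wherever planes meet.

\begin{definition}\label{def:system}
Let $R=m+1+\lceil\log^2n\rceil$.
A \emph{coherent system} consists of a number $W>0$, a set of \emph{rich} planes, a set of \emph{clean} planes, and, for each plane $A$, sets $U_A^0\subseteq\dots\subseteq U_A^R$ of at most $g^{K+5}$ valid words, such that
\begin{enumerate}
\item some plane is rich, and the number of unclean planes is at most $1/\log n$ times the number of rich planes;
\item $|U_A^0|\ge W/2$ whenever $A$ is rich and clean;
\item if clean planes $A,A'$ share a point or line $C$, and $r<R$, then
$\big|\,U_A^r|_C\setminus U_{A'}^{r+1}|_C\,\big|\le W/g$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:extract}
If the circuit accepts an input of weight less than $ng^{K-1}$, a coherent system exists.
\end{proposition}

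\begin{proposition}\label{prop:glue}
If a coherent system exists, the formula is satisfiable.
\end{proposition}

\begin{proof}[Proof of theorem~\ref{thm:reduction}]
There are $\binom m2q^{m-2}\le ng$ planes and at most $g$ rounds.
Each plane has $g^{O(1)}$ pairs $(\mu,\psi)$, each with $g^{K+O(1)}$ values, and the tests for one value have size $g^{O(1)}$.
The circuit therefore has size $ng^{K+O(1)}$, and linear algebra constructs it in polynomial time.

If the formula is satisfiable, take a table $f$ from proposition~\ref{prop:code}(b) and set $L_0(T)=\{T(f)\}$.
Test (P) always holds, and $f|_A$ solves every filter that is applied to these entries in $A$.
Nothing is pruned, so the circuit accepts an input of weight $ng^{O(1)}$.
If the formula is unsatisfiable, propositions~\ref{prop:extract} and~\ref{prop:glue} show that every accepted input has weight at least $ng^{K-1}$.
Finally, take the OR of the output with the AND of $ng^{K-1}$ fresh inputs.
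This makes $\opt$ finite and preserves both bounds.
\end{proof}

\section{Results}

The reduction shows that the exponent in theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
Assume ETH, and fix $0<\gamma<1$ and $0<\varepsilon<1-\gamma$.
No algorithm finds an $N^\gamma$-optimal plan, or estimates $c^*$ within a factor $N^\gamma$, in time $\exp(O(N^{1-\gamma-\varepsilon}))$ times a polynomial in the input size.
This holds for planar roadmaps with $O(N)$ vertices, axis-parallel edges and Euclidean lengths, in which each door blocks one edge.
It also holds for a point robot in a polygonal environment with holes.
\end{theorem}

Taking $\gamma$ small shows that, under ETH, 2-optimal planning admits no running time $\exp(N^{1-\varepsilon})$.
In the worst case it is nearly as hard as enumerating all $2^N$ door states.

An abstraction may also be designed by hand for a particular puzzle, so that the cost of finding it is hidden.
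The next statement covers any such abstraction whose bounds can be checked.
A certificate may contain the abstraction, a proof that it is admissible, and a transcript of the search.

\begin{corollary}\label{cor:cert}
Assume nondeterministic ETH, and fix $\gamma,\varepsilon$ as above.
Consider any polynomial-time verifier that reads a puzzle and a certificate asserting a bound $l$, and accepts only if $l\le c^*$.
For infinitely many $N$, some puzzle with $N$ doors has no accepted certificate of length at most $\exp(N^{1-\gamma-\varepsilon})$ with $l\ge c^*/N^\gamma$.
\end{corollary}

The same trade-off governs the optimal cost of a delete-free planning task, which is the quantity computed by the heuristic $h^+$~\cite{BH09}.

\begin{corollary}\label{cor:mmsa}
Consider MMSA on circuits of size $N$, or delete-free STRIPS tasks of size $N$ with action costs in $\{0,1\}$, and fix $\gamma,\varepsilon$ as above.
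The optimum can be approximated within $N^\gamma$ in time $\exp(O(N^{1-\gamma}))$.
Under ETH this cannot be done in time $\exp(O(N^{1-\gamma-\varepsilon}))$.
\end{corollary}
\begin{proof}See appendix~\ref{app:lower} for all three statements.\end{proof}

\section{Related Work}

Angelic search with cost bounds is due to Marthi, Russell and Wolfe~\cite{MRW08}.
Vega-Brown and Roy~\cite{VR18} give conditions under which it is near-optimal among primitive plans, and use a spanning-tree bound for the door puzzle.
They later prove that a general form of task and motion planning is PSPACE-complete~\cite{VR20}.
That result concerns feasibility, which is easy here.

MMSA was introduced by Goldwasser and Motwani~\cite{GM97} and by Alekhnovich et al.~\cite{ABMP01}.
Dinur and Safra~\cite{DS04} prove NP-hardness within $2^{\log^{1-o(1)}N}$.
Charikar, Naamad and Wirth~\cite{CNW16} obtain $N^{1/3-\varepsilon}$ under an average-case conjecture.
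Chlamt\'a\v c, Makarychev and Vakilian~\cite{CMV23} give algorithms for bounded depth, and sketch integrality gaps approaching $N$ as the depth grows.
Parameterized versions are studied in~\cite{Marx13,GLRZ26}.
Umans~\cite{Umans99} uses dispersers to obtain polynomial gaps for a variant with nondeterministic circuits.
The closest analogue of our theorem is the nearly tight time--approximation trade-off for independent set of Chalermsook, Laekhanukit and Nanongkai~\cite{CLN13}.
Grouping choices to trade quality for time, as our upper bounds do, is a standard idea~\cite{CKW09}.

Several parts of our proof adapt earlier ideas.
Proposition~\ref{prop:hash} is the argument of~\cite{GUV09}, run over a rational function field.
The encoding follows the arithmetization, routing and zero-testing methods of short PCPs~\cite{BFLS91,PS94,BS08}.
Its plane test uses the consistency argument of~\cite{RS97,BS06}.
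The filter takes an AND over a hash family, one member of which is injective on a small set; Marx~\cite{Marx13} uses this device for monotone circuits.
Proposition~\ref{prop:glue} treats the lists as an approximate covering space, in the spirit of Dinur and Meshulam~\cite{DM22}.
A closely related transport of labels along coordinate lines, commuting within planes, appears in recent work on lattice problems~\cite{SVP26}.
What we add is the system of recursively compressed anchors and mixtures, together with an encoding whose symbols separate long lists.
These keep the size nearly linear in the gap and in the formula at the same time.

\section{Conclusions}

Under ETH, the worst-case time for $N^\gamma$-optimal planning in the door puzzle is $\exp(N^{1-\gamma\pm o(1)})$, and a checkpoint abstraction attains it.
A substantially better guarantee must therefore rest on further structure in the environment.
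Our hard puzzles use alternative routes to a switch, long chains of dependent doors, and corridors of very different lengths.
We leave open the trade-off when these features are restricted, and in particular when the roadmap is a tree.

\begin{thebibliography}{99}\small
\bibitem{ABMP01} M.~Alekhnovich, S.~Buss, S.~Moran and T.~Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic}, 2001.
\bibitem{BFLS91} L.~Babai, L.~Fortnow, L.~Levin and M.~Szegedy. Checking computations in polylogarithmic time. \emph{STOC}, 1991.
\bibitem{BS06} E.~Ben-Sasson and M.~Sudan. Robust locally testable codes and products of codes. \emph{Random Structures \& Algorithms}, 2006.
\bibitem{BS08} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Computing}, 2008.
\bibitem{BH09} C.~Betz and M.~Helmert. Planning with $h^+$ in theory and practice. \emph{KI}, 2009.
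\bibitem{CGI16} M.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi and S.~Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. \emph{ITCS}, 2016.
\bibitem{CLN13} P.~Chalermsook, B.~Laekhanukit and D.~Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. \emph{FOCS}, 2013.
\bibitem{CNW16} M.~Charikar, Y.~Naamad and A.~Wirth. On approximating target set selection. \emph{APPROX}, 2016.
\bibitem{CMV23} E.~Chlamt\'a\v c, Y.~Makarychev and A.~Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.
\bibitem{CKW09} M.~Cygan, \L.~Kowalik and M.~Wykurz. Exponential-time approximation of weighted set cover. \emph{Information Processing Letters}, 2009.
\bibitem{DM22} I.~Dinur and R.~Meshulam. Near coverings and cosystolic expansion. \emph{Archiv der Mathematik}, 2022.
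\bibitem{DS04} I.~Dinur and S.~Safra. On the hardness of approximating label-cover. \emph{Information Processing Letters}, 2004.
\bibitem{GM97} M.~Goldwasser and R.~Motwani. Intractability of assembly sequencing: unit disks in the plane. \emph{WADS}, 1997.
\bibitem{GLRZ26} V.~Guruswami, B.~Lin, X.~Ren and X.~Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
\bibitem{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 2001.
\bibitem{MRW08} B.~Marthi, S.~Russell and J.~Wolfe. Angelic hierarchical planning: optimal and online algorithms. \emph{ICAPS}, 2008.
\bibitem{Marx13} D.~Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{JCSS}, 2013.
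\bibitem{Pohl70} I.~Pohl. Heuristic search viewed as path finding in a graph. \emph{Artificial Intelligence}, 1970.
\bibitem{PS94} A.~Polishchuk and D.~Spielman. Nearly-linear size holographic proofs. \emph{STOC}, 1994.
\bibitem{RS97} R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. \emph{STOC}, 1997.
\bibitem{SVP26} Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
\bibitem{Shoup90} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation}, 1990.
\bibitem{Umans99} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.
\bibitem{VR18} W.~Vega-Brown and N.~Roy. Admissible abstractions for near-optimal task and motion planning. \emph{IJCAI}, 2018. arXiv:1806.00805.
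\bibitem{VR20} W.~Vega-Brown and N.~Roy. Task and motion planning is PSPACE-complete. \emph{AAAI}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Theorem~\ref{thm:upper}}\label{app:upper}

Take any primitive plan in the abstract plan with checkpoints $x_0,\dots,x_k$.
Distances only decrease as doors open.
By induction on the presses, the doors open during the piece from $x_j$ to $x_{j+1}$ therefore all lie in $S_j$.
That piece costs at least $d_{S_j}(x_j,x_{j+1})$, so the plan costs at least $l$.

Conversely, suppose $l$ is finite.
At $x_j$, open the doors of $S_j\setminus S_{j-1}$ in the order in which the closure added them, returning to $x_j$ after each.
Then take a shortest path to $x_{j+1}$.
There are at most $N$ excursions in total, each costing at most $2\rho$.
This plan belongs to the abstract plan and costs at most $u$.

Now put $k=\lceil4N/(w-1)\rceil$, and let $l_\rho$ be the least lower bound of any abstract plan with at most $k$ operators.
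We claim that
\begin{equation}\label{eq:cover}
  c^*\le k\rho\quad\Longrightarrow\quad l_\rho\le c^*.
\end{equation}
Follow an optimal plan.
Place a checkpoint just before any press that occurs more than $\rho$ units of travel after the previous checkpoint.
Each resulting piece belongs to the corresponding operator.
Every piece but the last is longer than $\rho$, so there are at most $k$ pieces.
This proves~\eqref{eq:cover}.

Start with $k\rho$ equal to the shortest edge length, and double $\rho$ until $l_\rho\le k\rho$.
At that point $l_\rho\le c^*$, by~\eqref{eq:cover} if $c^*\le k\rho$ and trivially otherwise.
Also $k\rho\le2c^*$, either by the initial choice or by~\eqref{eq:cover} applied to $\rho/2$.
The plan constructed above then costs at most $c^*+4Nc^*/k\le wc^*$.
Each radius requires evaluating at most $(N+2)^k$ sequences.
The number of radii is polynomial, because $c^*$ is at most $N+1$ times the total edge length. \qed

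\subsection{Proposition~\ref{prop:hash}}

Choose an irreducible $E\in\F_Q[Y]$ of degree $D$.
In characteristic two this takes deterministic polynomial time~\cite{Shoup90}.
Identify $u\in\F_2^D$ with a polynomial of degree less than $D$, and set
\[
  \Gamma_{y,i}(u)=(u^{h^i}\bmod E)(y).
\]
This is $\F_2$-linear because $h$ is a power of two.

Let $\omega$ be an indeterminate.
The polynomial $E$ remains irreducible over $\mathbb K=\F_Q(\omega)$.
For $u=(u_1,\dots,u_M)\in S$, put
\[
  f_u=\sum_j\omega^ju_j,\qquad
  f_{u,i}=f_u^{h^i}\bmod E=\sum_j\omega^{jh^i}\,(u_j^{h^i}\bmod E).
\]
The $f_u$ are distinct modulo $E$.
The point $(y,f_{u,0}(y),\dots,f_{u,k-1}(y))$ is determined by $y$ and $\Gamma_y^k(u)$.

Let $Q'=Q-Dhk$, and suppose for a contradiction that $\sum_y|\Gamma_y^k(S)|<Q'|S|$.
There are then fewer than $Q'|S|$ such points, so some nonzero polynomial
\[
  P(Y,Z_0,\dots,Z_{k-1})=\sum_{0\le r<|S|}P_r(Y)\prod_iZ_i^{r_i},\qquad \deg P_r<Q',
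\]
over $\mathbb K$ vanishes on all of them.
Here the $r_i$ are the base-$h$ digits of $r$.
For each $u\in S$, the polynomial $P(Y,f_{u,0},\dots,f_{u,k-1})$ has degree less than $Q$ and has $Q$ roots, so it is zero.
These identities persist when we divide $P$ by the largest power of $E$ that divides every $P_r$.
Reducing modulo $E$ then gives a nonzero polynomial $\sum_r(P_r\bmod E)Z^r$ over the field $\mathbb K[Y]/(E)$.
It has degree less than $|S|$ and the $|S|$ distinct roots $f_u$, which is impossible. \qed

\subsection{Proposition~\ref{prop:code}}

In this proof the degree of a polynomial means its largest degree in a single variable.
Put $d=6b$.

\paragraph{Polynomial identities.}
Choose $H\subset\F_q$ of size $b$ and partition it into triples.
After repeating literals and clauses as necessary, identify the literal occurrences with $H^m$.
Do this so that each clause occupies one triple in the first coordinate, with the other coordinates fixed.
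Let $\sigma$ cycle the three occurrences in each clause, and let $\pi$ cycle the occurrences of each variable.

We can write $\pi=\pi_1\circ\dots\circ\pi_{2m-1}$, where each $\pi_j$ is a permutation that changes only one coordinate.
This is the usual Bene\v s routing.
The bipartite multigraph joining the direction-1 line through $x$ to that through $\pi(x)$ is $b$-regular, so it has a proper edge colouring by $H$.
Move each item along its line to the position of its colour, route recursively inside each hyperplane, and then correct the first coordinate.

For a map $\pi'$ of $H^m$ that changes only coordinate $k$, define
\[
  (M_{\pi'}f)(x)=\sum_{v\in H}I_v(x)\,f(x_1,\dots,x_{k-1},v,x_{k+1},\dots,x_m).
\]
Here $I_v$ is the polynomial of degree less than $b$ that agrees on $H^m$ with the indicator of $\pi'(x)_k=v$.
Then $M_{\pi'}f=f\circ\pi'$ on $H^m$.
Let $f_*$ be the polynomial of degree less than $b$ whose value at each occurrence is the bit that satisfies that literal.
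For unknown polynomials $f_0,\dots,f_{2m-2}$, with $f_{2m-1}$ standing for $f_0$, put
\[
  E_0=\prod_{j=0}^2M_{\sigma^j}(f_0-f_*),\qquad
  E_j=f_j-M_{\pi_j}f_{j-1}\quad(1\le j\le2m-1),
\]
using $k=1$ for all three powers of $\sigma$.
With $Z(X)=\prod_{v\in H}(X-v)$ and further unknown polynomials $r_{j,k}$, consider the identities
\begin{equation}\label{eq:identities}
  E_j(x)=\sum_{k=1}^mZ(x_k)\,r_{j,k}(x),\qquad 0\le j\le2m-1.
\end{equation}

The formula is satisfiable if and only if these identities have a solution of degree less than $d$.
Given a satisfying assignment, let $f_0$ take its values on the occurrences and let $f_j=f_{j-1}\circ\pi_j$ on $H^m$, each interpolated with degree less than $b$.
Each $E_j$ has degree less than $d$ and vanishes on $H^m$, and successive division by the $Z(x_k)$ gives the $r_{j,k}$.
Conversely, the identities force $f_0=f_0\circ\pi$ on $H^m$, and force $f_0=f_*$ at some occurrence in each clause.
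Setting a variable to true exactly when $f_0=1$ on its occurrences satisfies the formula.

Each identity has a direction.
Its truth at $x$ depends on at most four $\F_q$-linear forms in the values of the unknowns on the line through $x$ in that direction.

\paragraph{Symbols and validity.}
Let $\mathcal C$ be the space of functions $\mathrm{Tr}\circ P:\F_q\to\F_2$ with $\deg P<d$.
Its dimension is at most $d\log q$.
After choosing a basis, apply proposition~\ref{prop:hash} to $\mathcal C$ with field $\F_q$, with $h=2$, and with output length $\lceil(K+5)\log g\rceil$.
The loss is $O(b\log^2n/q)=o(1)$.
Let $\Gamma^*_y(v)$ consist of the bit $v(y)$ followed by this hash of $v$ with seed $y$.
Extend $\Gamma_y^*$ linearly to all functions $v:\F_q\to\F_2$, keeping $v(y)$ as the first bit.
Its output has $O(\log^2n)$ bits.

Given values for the $O(m^2)$ unknown polynomials, of degree less than $d$, split each into $\log q$ binary functions on $\F_q^m$.
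Every line restriction of these functions lies in $\mathcal C$.
The symbol at $p$ is obtained by applying $\Gamma^*_{p_1}\otimes\dots\otimes\Gamma^*_{p_m}$ to each binary function.
This determines the format of $\Sigma$, whose symbols have $\mathrm{polylog}(n)$ bits.
Certain fixed bits of a symbol, its \emph{plain part}, give the values of the polynomials at $p$.

A word on a line in direction $k$, parametrized by $y\in\F_q$, is valid if
\begin{enumerate}
\item[(i)] its plain part is a tuple of polynomials in $y$ of degree less than $d$;
\item[(ii)] its plain part satisfies the identities of direction $k$ at every point of the line;
\item[(iii)] with bits grouped along the $k$th tensor factor, it has the form $y\mapsto(\Gamma_y^*(v_1),\dots,\Gamma_y^*(v_M))$ for some $v_1,\dots,v_M\in\mathcal C$.
\end{enumerate}
A word on a plane is valid if it is valid on all $2q$ lines of the plane.

Conditions (i) and (iii) define an $\F_2$-subspace, which needs at most $D$ parity checks.
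Condition (ii) gives $O(q^2)$ tests on at most $4\log q$ linear forms each.
This proves (a).
The table built from a solution of~\eqref{eq:identities} satisfies (i) and (ii).
It satisfies (iii) because the other tensor factors take linear combinations of parallel line restrictions, and these lie in $\mathcal C$.
This proves (b).

For (c), let $A$ have directions $j$ and $k$.
A valid word on $A$ corresponds injectively to the tuple of all the functions $v$ from (iii), taken over its lines in direction $j$.
Restricting the word to the line $x_j=y$ applies $\Gamma_y^*$ to each member of this tuple.
By proposition~\ref{prop:hash}, a random $y$ preserves a $1-o(1)$ fraction of $|S|$ in expectation.
The restrictions are valid words in direction $k$, so a second application proves (c).

\paragraph{The plane test.}
For a function $f':\F_q^m\to\F_q$, let $\delta_k$ be the average, over $k$-dimensional axis-parallel subcubes, of the relative distance of $f'$ from the polynomials of degree less than $d$ on that subcube.
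We claim that $\delta_k\le16k\,\delta_{k-1}$ for $k\ge3$.

Fix a $k$-dimensional subcube, and label three of its directions $1,2,3$.
On each hyperplane $x_j=v$ with $j\le3$, choose a closest polynomial $P_{j,v}$.
Let $\eta$ be the sum over $j\le3$ of the average distance between $f'$ and $P_{j,v}$.
Say that two nonparallel hyperplanes \emph{conflict} if their polynomials differ on their intersection.
They then differ on at least half of it, since $md/q=o(1)$.
So for $j=1,2$, at most a $2\eta$ fraction of the pairs of types $j$ and $3$ conflict.
Call a hyperplane of type $1$ or $2$ \emph{bad} if it conflicts with at least $q/4$ hyperplanes of type $3$.
At most an $8\eta$ fraction of each type is bad.

Suppose hyperplanes of types $1$ and $2$ conflict.
The difference of their polynomials remains nonzero on $x_3=v$ for more than $q-d\ge q/2$ values of $v$.
Each such hyperplane of type $3$ conflicts with one of the two, so one of the two is bad.
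If $\eta\le1/16$, interpolate a polynomial $P$ of degree less than $d$ through the polynomials of $d$ hyperplanes of type $1$ that are not bad.
On each hyperplane of type $2$ that is not bad, $P$ agrees with $P_{2,v}$ on $d$ slices, and hence everywhere.
Thus $f'$ is within $9\eta$ of $P$.
For any $\eta$, the distance is therefore at most $16\eta$, and averaging over subcubes proves the claim.

Under the hypothesis of (d), each component of the plain part of $f$ has $\delta_2\le\delta$.
The plain part is therefore within $O(\delta)$ of a tuple $P$ of polynomials of degree less than $d$, with constants depending only on $m$.
On all but an $O(\delta)$ fraction of planes, the plain part of $u_A$ agrees with $P$ at more than half the points, and so equals $P|_A$.
Hence $P$ satisfies each identity~\eqref{eq:identities} at a $1-O(\delta)$ fraction of points.
Both sides of each identity have total degree $O(md)=o(q)$.
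For small enough $\delta$, the Schwartz--Zippel lemma shows that the identities hold exactly, so the formula is satisfiable. \qed

\subsection{Proposition~\ref{prop:filter}}

Let $\mathbf e_j$ be the $j$th unit vector.
For each $\zeta\in\F_{2^\nu}$, write $\chi$ for the corresponding fingerprint of the whole word.
Build gates indexed by $j\le D$, $x\in\F_{2^\nu}$, $\lambda\in\Lambda$ and $v\in\F_2^\kappa$:
\begin{align*}
  P_0(x,\lambda,v)&=[x=0\text{ and }v=0],\\
  P'_j(x,\lambda,v)&=P_{j-1}(x,\lambda,v)\vee P_{j-1}\big(x+\chi(\mathbf e_j),\lambda,v+\lambda(\mathbf e_j)\big),\\
  P_j(x,\lambda,v)&=P'_j(x,\lambda,v)\wedge\bigwedge_{y}\bigvee_{v'}
     \big(P'_j(x,\varphi_{j,y},v')\wedge[v'\in X_{\varphi_{j,y}}]\big).
\end{align*}
The output is
\[
  \bigwedge_\zeta\bigvee_x\bigwedge_\lambda\bigvee_v\big(P_D(x,\lambda,v)\wedge[v\in X_\lambda]\big).
\]
By~\eqref{eq:sizes}, the size is $|\Lambda|g^{O(1)}$.

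Let $Y_j$ be the set of strings $u$ supported on the first $j$ bits with $\varphi_{i,y}(u)\in X_{\varphi_{i,y}}$ for all $i\le j$ and all $y$.
Then $Y_0=\{0\}$, and $Y_j$ consists of the members of $Y'_j=Y_{j-1}+\{0,\mathbf e_j\}$ that pass the probes $\varphi_{j,y}$.
For every $\zeta$, induction shows that $P_j(\chi(u),\lambda,\lambda(u))$ is true for all $u\in Y_j$ and all $\lambda$.
A solution lies in $Y_D$, which proves (a).

Now suppose $|X_\varphi|\le G$ for every probe.
If $Y_j$ had $2G+1$ elements, proposition~\ref{prop:hash} and~\eqref{eq:lengths} would give a probe $\varphi_{j,y}$ taking more than $G$ values on them.
So $|Y_j|\le2G$ and $|Y'_j|\le4G$.
Since $2^\nu>(4GD)^2$, some $\zeta$ makes $\chi$ injective on every $Y'_j$.

For this $\zeta$, we show that $P_j(x,\lambda,v)$ is true only if some $u\in Y_j$ has $\chi(u)=x$ and $\lambda(u)=v$.
The statement for $P_{j-1}$ and $Y_{j-1}$ gives the same statement for $P'_j$ and $Y'_j$.
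By injectivity, all true gates $P'_j(x,\cdot,\cdot)$ refer to a single $u\in Y'_j$, and the conjunction over $y$ puts this $u$ in $Y_j$.
In the same way, a true output identifies a single $u\in Y_D$ with $\lambda(u)\in X_\lambda$ for every $\lambda$.
This proves (b). \qed

\subsection{Proposition~\ref{prop:extract}}

\paragraph{Choosing a level.}
Put $\tau_i=(K-i)\lceil\log^3n\rceil$.
Let $\theta_i$ be the fraction of planes $A$ that have an anchor $\alpha\in\An_i(A)$ with $|L_{\tau_i}(\alpha)|\ge g^i$.
Because the circuit accepts, $\theta_0=1$.

An anchor with at least two list entries is a nonzero map.
It depends on some point, so it belongs to at most $m^2$ planes.
There are at least $n/q^2$ planes, so the input has weight at least $\theta_Kng^K/(m^2q^2)$.
Hence $\theta_K\le m^2q^2/g\le(\log n)^{-K}$.
Take the least $i\ge0$ with $\theta_{i+1}\le(\log n)^{-(i+1)}$.
Then $i<K$, $\theta_i>0$ and $\theta_{i+1}\le\theta_i/\log n$.

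Put $W=g^i$.
Call a plane rich if it is counted by $\theta_i$, and clean if it is not counted by $\theta_{i+1}$.
Condition 1 of definition~\ref{def:system} holds.

\paragraph{Light values.}
Put $\tau_*=\tau_{i+1}+1$.
Let $A$ be clean, $\mu\in\Mix_i(A)$, and $\varphi$ a probe of $A$.
We claim that $|L_{\tau_*}(\mu,\varphi)|<2g^{i+1}$.
Otherwise take $2g^{i+1}\le h^t$ of its entries.
Some $\Gamma_y^t$ takes at least $g^{i+1}$ values on them.
By (P), these values lie in the list at time $\tau_{i+1}$ of the anchor $\Gamma_y^t\circ(\mu,\varphi)\in\An_{i+1}(A)$, so $A$ would not be clean.

Call a value $z$ \emph{light} for $(A,\mu)$ if, for every probe $\varphi$ of $A$, at most $G$ entries of $L_{\tau_*}(\mu,\varphi)$ have first component $z$.
Otherwise call it \emph{heavy}.
By the claim, the number of heavy values for $(A,\mu)$ is at most
\[
  \Delta=Q^2\cdot2g^{i+1}/G=2Q^2g^{i-2}.
\]
By~\eqref{eq:sizes} and~\eqref{eq:count},
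\begin{equation}\label{eq:loss}
  2(t+2)\,\Delta\,|\An_i(A)|\le W/g.
\end{equation}
The \emph{candidates} for $(A,\mu,z)$ are the words $u$ on $A$ with $(z,\varphi(u))\in L_{\tau_*}(\mu,\varphi)$ for every probe $\varphi$.
A light value has at most $2G$ candidates, by proposition~\ref{prop:filter}(b).

\paragraph{Witnesses.}
For $\tau\ge\tau_*$, call $u$ a \emph{$\tau$-witness at $(A,\mu)$} if $u$ is a valid word on $A$ and $T'(u)\in L_\tau(T')$ for every view $T'$ of $A$ near $\mu$.
Lists only shrink, so $u$ is then a witness at all earlier times down to $\tau_*$.
It is also a candidate for $(A,\mu,\mu(u))$, since each $(\mu,\varphi)$ is near $\mu$.

If $z$ is light and $(z,v)\in L_{\tau+1}(\mu,\psi)$, then proposition~\ref{prop:filter}(b) applies to the filter in (F).
It yields a $\tau$-witness $u$ at $(A,\mu)$ with $\mu(u)=z$ and $\psi(u)=v$.
We need the following consequence.

\begin{quote}
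$(*)$ Let $z$ be light for $(A,\mu)$, let $C\subseteq A$ be a face, and let $x$ be a word on $C$.
Suppose $(z,\chi_{C,\zeta}(x))\in L_{\tau+1}(\mu,\chi_{C,\zeta})$ for every $\zeta$.
Then there is a $\tau$-witness $u$ at $(A,\mu)$ with $\mu(u)=z$ and $u|_C=x$.
\end{quote}
To see this, choose $\zeta$ so that $\chi_{C,\zeta}$ separates $x$ from every restriction of a candidate other than $x$ itself.
Fewer than $2GD<2^\nu$ choices fail.
The witness obtained for $\psi=\chi_{C,\zeta}$ is a candidate, so it restricts to $x$.

For clean $A$, let $U_A(\tau)$ be the set of words $u$ such that, for some $\alpha\in\An_i(A)$, the word $u$ is a $\tau$-witness at $(A,\alpha)$ and $\alpha(u)$ is light for $(A,\alpha)$.
For unclean $A$, let it be empty.
Define
\[
  U_A^r=U_A\big(\tau_i-1-r(t+2)\big),\qquad 0\le r\le R.
\]
All these times are at least $\tau_*$, because $R(t+2)=O(\log^2n)$.
The sets increase with $r$.
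Counting anchors, list entries and candidates gives $|U_A^r|\le|\An_i(A)|\cdot g^{i+1}\cdot2G\le g^{K+5}$.

If $A$ is rich and clean, some list $L_{\tau_i}(\alpha)$ has at least $W-\Delta\ge W/2$ light entries.
Taking $\psi$ empty gives a $(\tau_i-1)$-witness for each.
These witnesses are distinct because their $\alpha$-values are, which proves condition 2.

\paragraph{Changing anchors.}
Let clean planes $A,A'$ share a point or line $C$, let $r<R$, and put $\tau=\tau_i-1-r(t+2)$.
Suppose that more than $W/g$ members of $U_A^r|_C$ are missing from $U_{A'}^{r+1}|_C$.
Choose one word of $U_A^r$ for each missing restriction, and group these words by an anchor that places them in $U_A^r$.
By~\eqref{eq:loss}, some anchor $\alpha$ has a group $S$ with $|S|>2(t+2)\Delta$.
By passing to a subset we may also assume $|S|\le h^t$.
The words of $S$ have distinct restrictions to $C$, and at most $2G$ of them share any value of $\alpha$.

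Choose $y$ uniformly, put $\beta=\beta_{C,y}$, and define
\[
  \mu_{-1}=\alpha,\qquad \mu_j=\big(\alpha[t-j],\,\beta[\min(t,j+e)]\big)\quad(0\le j\le t).
\]
Thus $\mu_t=\beta$.
By~\eqref{eq:lengths}, each fibre of $\alpha[t-j]$ in $S$ has size at most
\[
  \min(|S|,\,2GQ^j)\le h^{\min(t,\,j+e)}.
\]
These fibres do not depend on $y$.
Apply proposition~\ref{prop:hash} to the restrictions to $C$ of each fibre.
In expectation, $\mu_j$ isolates all but $o(|S|)$ words of $S$.
Since $t$ is bounded, we can fix $y$ so that at least half the words of $S$ are isolated by all of $\mu_0,\dots,\mu_t$.

For each $j\ge0$, at most $\Delta$ of these isolated words have $\mu_j(u)$ heavy for $(A,\mu_j)$.
At most $\Delta$ have $\beta(u)$ heavy for $(A',\beta)$.
Since $|S|/2>(t+2)\Delta$, there is a word $u\in S$ for which all these values are light.

The word $u$ is a $\tau$-witness at $(A,\mu_{-1})$.
The map $\mu_j$ contains at most $e$ symbols absent from $\mu_{j-1}$, so every view $(\mu_j,\chi_{A,\zeta})$ is near $\mu_{j-1}$.
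Apply $(*)$ repeatedly, with face $A$ and $x=u$.
This shows that $u$ is a $(\tau-j-1)$-witness at $(A,\mu_j)$ for $j=0,\dots,t$.
In particular,
\[
  (\beta(u),\chi_{C,\zeta}(u))\in L_{\tau-t-1}(\beta,\chi_{C,\zeta})\quad\text{for every }\zeta.
\]
These are also views of $A'$.
Applying $(*)$ in $A'$ gives a word $u'\in U_{A'}(\tau-t-2)=U_{A'}^{r+1}$ with $u'|_C=u|_C$.
This contradicts the choice of $S$, and proves condition 3. \qed

\subsection{Proposition~\ref{prop:glue}}

Here ``almost all'' means a $1-o(1)$ fraction.

\paragraph{Almost all planes have many words.}
Choose a uniform rich plane $A_0$ and a uniform point $p_0\in A_0$.
For $j=1,\dots,m$, let $A_j$ be the plane through $p_{j-1}$ in directions $j$ and $j+1$, taken cyclically, and choose $p_j\in A_j$ uniformly.
Finally choose a uniform plane $A_{m+1}$ through $p_m$.
Every coordinate has been resampled, so $p_m$ and $A_{m+1}$ are uniform.

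Let $\theta$ be the fraction of rich planes.
Resampling coordinates preserves the uniform distribution, so each $p_j$ has density at most $1/\theta$ with respect to it.
Each $A_j$ thus has density at most $m^2/\theta$ with respect to the uniform distribution on planes.
By condition 1, all the $A_j$ are clean with probability $1-o(1)$.
By proposition~\ref{prop:code}(c), Markov's inequality and condition 3, with probability $1-o(1)$ we also have
\[
  |U_{A_{j+1}}^{j+1}|\ge\tfrac12|U_{A_j}^j|-W/g\qquad(0\le j\le m).
\]
With condition 2, this gives $|U_A^{m+1}|=\Omega(W)$ for almost all planes $A$.

\paragraph{Restriction is nearly bijective.}
The quantity $\E_A\log(1+|U_A^r|)$ is nondecreasing in $r$ and is $O(\log n)$.
For some $r$ with $m+1\le r<R$, it therefore increases by only $O(1/\log n)$ from $r$ to $r+1$.
Write $U_A=U_A^r$.
Almost all planes are clean and satisfy
\[
  U_A\ne\varnothing,\qquad W/g=o(|U_A|),\qquad |U_A^{r+1}\setminus U_A|=o(|U_A|).
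\]
For almost all points $p$, each of the $\binom m2$ planes $A$ through $p$ has these properties.
By proposition~\ref{prop:code}(c), we may also require $\big|U_A|_p\big|=(1-o(1))|U_A|$ for each of them.
Call such points \emph{good}.

For a point or line $C$, define $U_C=\bigcup_{A\supset C}U_A|_C$.
Restriction then maps $U_B$ into $U_C$ for all faces $C\subseteq B$.
Let $p$ be good, and let $C$ be $p$ or a line through $p$.
For planes $A,A'\supset C$, condition 3 gives
\[
  \big|\,U_A|_C\setminus U_{A'}|_C\,\big|\le W/g+|U_{A'}^{r+1}\setminus U_{A'}|=o(|U_{A'}|).
\]
Taking $C=p$ shows that the planes through $p$ all have $|U_A|=(1\pm o(1))|U_p|$.
Taking $C$ to be a line then shows the same for the lines through $p$.
For each line or plane $B\ni p$, the image of $U_B$ in $U_p$ has size $(1-o(1))|U_p|$, because it contains $U_A|_p$ for a plane $A\supseteq B$.

Call $x\in U_p$ \emph{regular} if it has exactly one preimage in $U_B$ for every line and plane $B$ through $p$.
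The preceding estimates show that, at a good point, the number of regular elements is $(1-o(1))|U_B|$ for every face $B\ni p$.

\paragraph{Building one table.}
Let $p,p'$ lie on a line $\ell$.
We \emph{transport} a regular $x\in U_p$ to $p'$ by taking its unique preimage in $U_\ell$ and reading the symbol at $p'$.
Transport along a sequence of lines \emph{succeeds} if every element encountered, including the first and last, is regular.

Along any $m$ steps through good points, transport succeeds for almost all starting elements.
Indeed, all the sets involved have the same size up to a factor $1\pm o(1)$.
A successful step is reversible, so distinct surviving elements have distinct preimages on the next line $\ell$.
Only $o(|U_\ell|)$ members of $U_\ell$ restrict to an irregular element at the next point.

Choose independent uniform points $p^\circ$ and $p$, and a uniform $x\in U_{p^\circ}$ if that set is nonempty.
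Each ordering of the $m$ coordinates defines a walk from $p^\circ$ to $p$.
Together these walks visit at most $2^m$ points, each uniformly distributed.
With probability $1-o(1)$, transport of $x$ therefore succeeds along all $m!$ walks.

When it does, all the walks give the same result.
It suffices to compare orderings that differ by exchanging two consecutive steps.
Those steps lie in a plane $A$ and start from the same regular element, which extends to some $u\in U_A$.
By uniqueness of preimages on lines, transport inside $A$ follows the symbols of $u$.
Both orders thus reach the same element at the opposite corner.

Define $f(p)$ by transporting $x$ in the coordinate order $1,\dots,m$, with an arbitrary value if transport fails.
For a plane $A$, transport $x$ to $A$ along the $m-2$ coordinates that are fixed on $A$, in increasing order.
If this succeeds, let $u_A$ be the preimage of the result in $U_A$.
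This valid word depends only on $p^\circ$, $x$ and $A$.
Whenever all $m!$ walks to $p$ succeed, $u_A(p)=f(p)$ for every plane $A\ni p$.

For some fixed $p^\circ$ and $x$, we therefore have $u_A(p)=f(p)$ for almost all pairs $p\in A$.
By proposition~\ref{prop:code}(d), the formula is satisfiable. \qed

\subsection{Theorem~\ref{thm:lower} and its Corollaries}\label{app:lower}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
Take a circuit from theorem~\ref{thm:reduction}.
Eliminate constants, make every gate have fan-in two, and discard nodes with no path to the output.
Number the remaining nodes $1,\dots,s$, and put $\ell=s^3$.
We have $n\le s=O(ng^{K+c})$.

The roadmap has a horizontal spine from $(0,0)$, which is the start, to $(2s+1,0)$.
Each wire has one door and one switch, so $N=\Theta(s)$.
Node $v$ has a vertical path of unit edges in column $2v$, which we call its \emph{room}.
The room holds the switches of the wires leaving $v$, and the room of the output holds the goal.
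Rooms are joined to the spine as follows.
\begin{itemize}
\item An input is joined by a vertical edge of length $\ell$.
\item An AND gate is joined by two vertical unit edges in series, blocked by the doors of its two incoming wires.
\item An OR gate is joined by vertical unit edges in columns $2v$ and $2v+1$, each blocked by the door of one incoming wire. A horizontal edge connects their upper ends.
\end{itemize}
The roadmap is planar and has $O(N)$ vertices.
Its edges other than the long ones have total length $O(s)$.

Given an accepted input of weight $\opt$, visit the rooms of the true nodes in topological order and press their switches.
This reaches the goal at cost at most $2\ell\,\opt+O(s^2)\le3\ell\,\opt$.
Conversely, given any plan, set an input to one if the plan enters its room.
By induction on time, every room the plan enters belongs to a true node.
The output is therefore true, and the plan crosses at least $\opt$ long edges.
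Hence
\[
  \tfrac12\ell\,\opt\le c^*\le3\ell\,\opt.
\]
The same argument and bounds apply if we thicken the edges into corridors of width $1/2$, with each door across the middle of its corridor.

Thus $c^*\le3\ell ng^c$ if the formula is satisfiable, and $c^*\ge\ell ng^{K-1}/2$ if it is not.
Choose $x>\gamma/(1-\gamma)$ so close to that value that $(1+x)(1-\gamma-\varepsilon)<1$.
Note that $x>\gamma(1+x)$.
Put $K=\lceil xa\rceil$, and take $a$ large enough that
\[
  \frac{K-1-c}{a}>\gamma\Big(1+\frac{K+c}{a}\Big),\qquad
  \Big(1+\frac{K+c}{a}\Big)(1-\gamma-\varepsilon)<1.
\]
The first inequality makes the gap $g^{K-1-c}/6$ exceed $N^\gamma$ for large $n$.
An estimate between $c^*$ and $N^\gamma c^*$ therefore decides satisfiability.
The second gives $N^{1-\gamma-\varepsilon}=o(n)$.
The supposed algorithm would decide 3-SAT in time $2^{o(n)}$, contradicting ETH.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:cert}]
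Suppose such certificates exist for all puzzles with sufficiently many doors.
Given a formula, construct the puzzle above and guess a certificate of the stated length.
Accept if the verifier accepts it with a bound $l>3\ell ng^c$.
No satisfiable formula is accepted.
Every sufficiently large unsatisfiable formula is accepted, because then $c^*/N^\gamma>3\ell ng^c$.
The procedure takes nondeterministic time $2^{o(n)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:mmsa}]
The lower bound for circuits follows from theorem~\ref{thm:reduction}, with $a$ and $K$ chosen as above.
A circuit becomes a delete-free task of linear size by taking one fact for each node, with the output as the goal.
Each input has an action of cost one with no preconditions.
Each AND gate has a free action that requires all its predecessors, and each OR gate has a free action for each predecessor.
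The optimal plan cost equals $\opt$.

For the upper bounds, divide the inputs, or the actions of cost one, into $O(N^{1-\gamma})$ groups of size at most $N^\gamma$.
Test every union of groups, by circuit evaluation or by forward chaining with all free actions allowed.
By monotonicity, the union of the groups that meet an optimal solution is feasible, and its cost is at most $N^\gamma$ times the optimum.
\end{proof}

\end{document}
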